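# An Airy law for the source constants and convergence rates of ℓ¹-regularization in analytic continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** General convergence rates for ℓ¹-regularization depend on a free parameter $\mu\in(0,1)$ and on source constants $\gamma_n(\mu)$. It has been asked whether $\mu$ affects the growth of $\gamma_n$, and whether the discrepancy principle finds the best $\mu$ by itself. We answer both questions for the recovery of a power series with exponentially decaying coefficients from noisy values on a symmetric continuum $K$ in the unit disc. Under a non-degeneracy condition, which holds for off-centre discs and centred intervals, $\mu$ enters $\log\gamma_n$ at order $n^{1/3}$, through an extremal problem for the Airy transform. Every fixed $\mu$ then loses a factor $\exp(c(\log1/\delta)^{1/3})$, both in the error bound and in the actual worst-case error of the associated a priori rule. The discrepancy principle attains the limit $\mu\to1$, and on this scale no parameter choice does better. The Hölder exponent of ℓ¹-regularization is strictly below the minimax exponent unless $K$ is a centred disc.

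**Key words.** ℓ¹-regularization, convergence rates, lower bounds, discrepancy principle, analytic continuation, Airy function

**AMS subject classifications.** 65J20, 47A52, 30B40

## 1. Introduction and main theorem

Let $A:\ell^1\to Y$ be a bounded, injective and sequentially weak\*-to-weak continuous linear operator into a real Banach space. Given data with $\|y^\delta-Ax^\dagger\|_Y\le\delta$, ℓ¹-regularization approximates $x^\dagger$ by a minimizer $x_\alpha^\delta$ of
$$\frac1p\|Ax-y^\delta\|_Y^p+\alpha\|x\|,\qquad 1<p<\infty.$$
A norm without a subscript is the ℓ¹-norm. Elements of $\ell^1$ are real and indexed by $k\ge0$. The projection $P_n$ keeps the components $k<n$, and $Q_n=I-P_n$.

**Definition 1.1.** For $\mu>0$ and $n\ge1$, let $\gamma_n(\mu)$ be the least number such that for every $\xi=P_n\xi$ with entries in $\{-1,0,1\}$ there is $\eta\in Y^*$ with
$$P_nA^*\eta=\xi,\qquad \|Q_nA^*\eta\|_{\ell^\infty}\le\mu,\qquad \|\eta\|_{Y^*}\le\gamma_n(\mu).$$

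The case $\mu=0$ goes back to [2] and was relaxed in [6, 7]. Flemming and Gerth [5, Corollary 10] proved that $\gamma_n(\mu)$ is finite for every $\mu>0$. For $\mu<1$, Gerth [9, Theorem 1.4] bounds $\|x_\alpha^\delta-x^\dagger\|$ by a multiple of
$$\varphi(\delta)=\inf_n\big((1+\mu)\|Q_nx^\dagger\|+\gamma_n(\mu)\delta\big),\tag{1.1}$$
both for $\alpha=\delta^p/\varphi(\delta)$ and for the discrepancy principle. The multiple blows up as $\mu\to1$.

Remark 2.1 of [9] poses the relation between $\mu$ and $\gamma_n$ as an open problem. It conjectures that the discrepancy principle selects their best combination automatically. It also suggests that, up to this choice, (1.1) is optimal among all methods. In [5, Section 5] it is left open whether $\mu$ has any influence on the growth of $\gamma_n$.

Optimal rates and converse results are known when $\|Ax\|_Y$ is equivalent to a weighted ℓ²-norm [12]; see [13] for a statistical setting. In the former situation $\mu=0$ already gives the optimal Hölder rates. The general converse theorem in [4] concerns a Bregman distance rather than the norm. These results do not decide the questions above. We settle them for a classical severely ill-posed problem. Write $\mathbb D$ for the open unit disc and $\mathbb T$ for its boundary.

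**Assumption 1.2.** *The set $K\subset\mathbb D$ is compact, connected and symmetric about the real axis. It has more than one point and a connected complement. The operator is*
$$(Ax)(z)=\sum_{k\ge0}x_kz^k,\qquad z\in K.$$
*The space $Y$ is $C(K)$, or $L^q(K,\nu)$ with $1\le q<\infty$ and a finite measure $\nu$, regarded as a real space. There are $C,d\ge 0$ such that all polynomials $f$ of degree less than $N$ satisfy*
$$\|f\|_K:=\max_K|f|\le CN^d\|f\|_Y.\tag{1.2}$$

Examples are $C(K)$, and $L^2$ on an interval or on the boundary of a disc. We identify sequences with their power series. If $Ax=0$, then (1.2) gives $\|P_Nx\|_K\le CN^d\|AQ_Nx\|_Y\to0$, so $A$ is injective. It is weak\*-to-weak continuous because $\|z^k\|_Y\to0$.

Let $\Phi$ map $\mathbb D\setminus K$ conformally onto an annulus $\{\rho<|\zeta|<1\}$, with $\Phi(\mathbb T)=\mathbb T$ and $\Phi(1)=1$. By reflection and symmetry, $\Phi(e^{it})=e^{i\psi(t)}$ with an odd real-analytic function $\psi$, and $\psi'>0$. Put
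$$\kappa=\min\psi',\qquad Z=\{t\in\mathbb R/2\pi\mathbb Z:\psi'(t)=\kappa\},\qquad g=\frac{\log(1/\rho)}{\kappa}.$$
We call $K$ *non-degenerate* if $\psi'''$ takes one and the same positive value on $Z$. We then write this value as $2\kappa w^3$.

The dependence on $\mu$ is described by a function that does not involve $K$. Let
$$(UG)(u)=\int_{\mathbb R}\operatorname{Ai}(v-u)G(v)\,dv,\qquad \lambda(s)=\sup_G\frac{\int_{-\infty}^s|UG|}{\int_{\mathbb R}|UG|},$$
where $G$ runs through the non-zero real functions in $C_c^\infty(0,\infty)$. By Lemma 2.2 below,
$$s_\mu=\lambda^{-1}\Big(\frac{\mu}{1+\mu}\Big)$$
is a continuous and strictly increasing function of $\mu>0$, and $s_1>0$.

Fix $b>0$ and consider the class
$$\mathcal M=\{x\in\ell^1:\|Q_nx\|\le e^{-bn}\text{ for all }n\ge0\},$$
on which (1.1) gives the rate
$$\varphi_\mu(\delta)=\inf_{n\ge1}\big((1+\mu)e^{-bn}+\gamma_n(\mu)\delta\big).$$
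We compare three worst-case errors. Each is a supremum of $\|x_\alpha^\delta-x^\dagger\|$ over $x^\dagger\in\mathcal M$ and over admissible data.

- $E_\mu(\delta)$ belongs to the a priori rule $\alpha=\delta^p/\varphi_\mu(\delta)$.
- $E_{\rm dis}(\delta)$ belongs to the discrepancy principle $\tau_1\delta\le\|Ax_\alpha^\delta-y^\delta\|_Y\le\tau_2\delta$, where $1<\tau_1\le\tau_2$. If $\|y^\delta\|_Y\le\tau_2\delta$, the rule returns $0$, which is the minimizer for large $\alpha$.
- $E_{\rm or}(\delta)$ belongs to an oracle that knows $x^\dagger$ and takes the infimum of the error over all $\alpha>0$ and all minimizers. It is a lower bound for every parameter choice.

Throughout, $T=\log(1/\delta)$, and $f_1\approx f_2$ means that $\log(f_1/f_2)=o(T^{1/3})$ as $\delta\to0$.

**Theorem 1.3.** *Let Assumption 1.2 hold and put $\theta=b/(b+g)$.*

*(i) For every $\mu>0$, $\log\gamma_n(\mu)=gn+o(n)$. For $0<\mu<1$, each of $\varphi_\mu$, $E_\mu$, $E_{\rm dis}$ and $E_{\rm or}$ equals $\delta^{\theta+o(1)}$.*

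*(ii) If $K$ is non-degenerate, then for every $\mu>0$*
$$\log\gamma_n(\mu)=gn-gw\,s_\mu\,n^{1/3}+o(n^{1/3}).\tag{1.3}$$
*Moreover, with $F_s(\delta)=\delta^\theta\exp(-c_*sT^{1/3})$ and $c_*=bgw(b+g)^{-4/3}$,*
$$E_\mu\approx\varphi_\mu\approx F_{s_\mu}\quad(0<\mu<1),\qquad E_{\rm dis}\approx E_{\rm or}\approx F_{s_1}.$$

Thus, for non-degenerate $K$, different values of $\mu$ give different orders of growth of $\gamma_n$. For each fixed $\mu<1$, both $\varphi_\mu$ and $E_\mu$ exceed $E_{\rm dis}$ by a factor
$$\exp\big((c_*(s_1-s_\mu)+o(1))\,T^{1/3}\big),$$
which outgrows every power of $\log(1/\delta)$.

The proof, in Section 2, draws on two known ideas. Formula (2.1) is the duality behind the robust null space property [8, Chapter 4]. Airy asymptotics for the coefficients of powers of a Blaschke factor are due to Szehr and Zarouf [14] and to Borichev, Fouchet and Zarouf [1]. What we need is a limit theorem for an ℓ¹-extremal problem over all analytic multiples of $\Phi^L$. Its limit space is an $L^1$-counterpart of the range of the Airy kernel [15]. Section 3 treats other methods and individual solutions, and Section 4 gives examples.

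## 2. Proof of the main theorem

The letters $c,C$ denote positive constants that do not depend on $n$, $L$ or $\delta$.

### 2.1. Reduction to the source constants

We first observe that
$$\gamma_n(\mu)=\sup_{h\ne0}\frac{\|P_nh\|-\mu\|Q_nh\|}{\|Ah\|_Y}.\tag{2.1}$$
The inequality "$\ge$" follows by testing Definition 1.1 with $\xi=\operatorname{sgn}P_nh$. Conversely, let $\gamma$ be the supremum. The functional $(Ah,Q_nh)\mapsto\langle\xi,h\rangle$ is dominated by the norm $\gamma\|y\|_Y+\mu\|x\|$ on $Y\times\ell^1$. The Hahn–Banach theorem gives $\xi=A^*\eta+Q_n\zeta$ with $\|\eta\|_{Y^*}\le\gamma$ and $\|\zeta\|_{\ell^\infty}\le\mu$, as required.

In particular, $\gamma_n(\mu)$ is positive and non-decreasing in $n$. Let $n_\mu=n_\mu(\delta)$ be the least $n$ with $\gamma_n(\mu)\delta\ge e^{-bn}$. It tends to infinity as $\delta\to0$, and for small $\delta$
$$e^{-bn_\mu}\le\varphi_\mu(\delta)\le(2+\mu)e^be^{-bn_\mu}.\tag{2.2}$$
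For the lower bound distinguish $n\le n_\mu$ and $n\ge n_\mu$. For the upper bound take $n=n_\mu-1$.

**Lemma 2.1.** *If $\mu<1$, then $E_\mu,E_{\rm dis}\le C\varphi_\mu$. If $\mu>1$, then $E_{\rm or}\ge c\varphi_\mu$ for small $\delta$.*

*Proof.* The first assertion is known [5, 9], and we recall the argument. For $x^\dagger\in\mathcal M$ we have $\|x^\dagger+h\|-\|x^\dagger\|\ge\|Q_nh\|-\|P_nh\|-2e^{-bn}$. Together with (2.1) this gives
$$(1-\mu)\|h\|\le(1+\mu)(\|x^\dagger+h\|-\|x^\dagger\|)+2\varphi_\mu(\|Ah\|_Y).$$
Take $h=x_\alpha^\delta-x^\dagger$ and let the residual norm be $r\delta$. Then $\varphi_\mu(\|Ah\|_Y)\le(1+r)\varphi_\mu(\delta)$, and minimality gives $\|x_\alpha^\delta\|-\|x^\dagger\|\le(1-r^p)\delta^p/(p\alpha)$. Under the discrepancy principle, $r\le\tau_2$ and $\|x_\alpha^\delta\|\le\|x^\dagger\|$. For the a priori rule, note that $(1+\mu)(1-r^p)/p+2(1+r)$ is bounded above on $r\ge0$.

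Now let $\mu>1$ and $n=n_\mu$. By (2.1) there is $h$ with
$$\|P_nh\|-\mu\|Q_nh\|\ge\tfrac12\gamma_n(\mu)\|Ah\|_Y,\qquad\|P_nh\|=\tfrac12e^{-bn}.$$
Then $\|Ah\|_Y\le\delta$. Hence $y^\delta=-AQ_nh$ is admissible for $x^\dagger=P_nh\in\mathcal M$. Since $-Q_nh$ fits these data exactly, every minimizer satisfies $\|x_\alpha^\delta\|\le\|Q_nh\|\le\|x^\dagger\|/\mu$. Its error is therefore at least $\frac12(1-1/\mu)e^{-bn}$, and (2.2) applies. ∎

It remains to find $\gamma_n(\mu)$ precisely enough to let $\mu$ tend to $1$ from both sides.

### 2.2. The Airy profile

With the convention $\hat G(\xi)=\int G(u)e^{iu\xi}du$, the operator $U$ is the Fourier multiplier $e^{i\xi^3/3}$. It is an automorphism of the Schwartz space, with inverse $H\mapsto\operatorname{Ai}*H$. Let $\mathcal H$ be the closure of $UC_c^\infty(0,\infty)$ in real $L^1(\mathbb R)$. Then
$$\int_{-\infty}^s|H|\le\lambda(s)\int_{\mathbb R}|H|\qquad(H\in\mathcal H).\tag{2.3}$$

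**Lemma 2.2.** *A real function $H\in L^1(\mathbb R)$ lies in $\mathcal H$ if and only if $\operatorname{Ai}*H=0$ on $(-\infty,0)$. The function $\lambda$ is an increasing homeomorphism of $\mathbb R$ onto $(0,1)$, and $\lambda(0)<1/2$.*

*Proof.* The Airy function is bounded, tends to zero at $-\infty$, and decays superexponentially at $+\infty$. Passing to $L^1$-limits, we see that every $H\in\mathcal H$ satisfies $\operatorname{Ai}*H=0$ on $(-\infty,0)$ and
$$H(u)=\int_0^\infty\operatorname{Ai}(v-u)\,(\operatorname{Ai}*H)(v)\,dv.\tag{2.4}$$

Conversely, suppose that $\operatorname{Ai}*H=0$ on $(-\infty,0)$, and let $m\in C_c^\infty(0,\infty)$. The function $G_1=(\operatorname{Ai}*H)*m=H*U^{-1}m$ is integrable and supported in $[0,\infty)$. If $G_2\in C_c(0,\infty)$ approximates $G_1$ in $L^1$, then $U(G_2*m)=G_2*Um$ approximates $G_1*Um=H*m*m$. Letting $m$ run through an approximate identity gives $H\in\mathcal H$.

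By (2.4), the elements of $\mathcal H$ extend to entire functions, so $\lambda>0$. Those of norm at most one satisfy
$$|H(u)|\le W(u):=\|\operatorname{Ai}\|_\infty\int_{-u}^\infty|\operatorname{Ai}|.$$
Since $W$ is integrable on left half-lines, $\lambda$ is continuous and $\lambda(-\infty)=0$. Clearly $\lambda(+\infty)=1$.

To prove strict monotonicity, fix $s$ and take unit vectors $H_j\in\mathcal H$ with $\int_{-\infty}^s|H_j|\to\lambda(s)$. Along a subsequence, $\operatorname{Ai}*H_j$ converges weak\* in $L^\infty$. By (2.4) and the bound $W$, the $H_j$ converge to some $H$, pointwise and in $L^1$ of every left half-line. Thus $\int|H|\le1$ and $\int_{-\infty}^s|H|=\lambda(s)$. Since $\operatorname{Ai}$ vanishes at infinity, $\operatorname{Ai}*H_j\to\operatorname{Ai}*H$ pointwise, and so $H\in\mathcal H$. A non-zero entire function vanishes on no interval. Hence $\lambda(s')\ge\int_{-\infty}^{s'}|H|>\lambda(s)$ for $s'>s$.

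Finally, the Airy equation gives
$$\lambda(0)\le\|\operatorname{Ai}\|_\infty\int_0^\infty v\operatorname{Ai}(v)\,dv=\|\operatorname{Ai}\|_\infty|\operatorname{Ai}'(0)|<0.54\cdot0.26.\qquad∎$$

### 2.3. Multiples of a high power of Φ

Let $\sigma=w\kappa^{1/3}$ if $K$ is non-degenerate, and $\sigma=1$ otherwise. For a large integer $L$ put
$$a=\sigma L^{1/3},\qquad u_k=\frac{k-\kappa L}{a}\quad(k\in\mathbb Z).$$
We identify $\ell^1(\mathbb Z)$ with the absolutely convergent Laurent series on $\mathbb T$. The coefficients of $\Phi$ are real. Define
$$V_L=\{\Phi^Lf:f\in\ell^1\}\subset\ell^1(\mathbb Z),\qquad \Lambda_L(s)=\sup\Big\{\sum_{u_k<s}|h_k|:h\in V_L,\ \|h\|=1\Big\}.$$

Let $h=\Phi^Lf\in V_L$. The maximum principle gives $|f|\le\|h\|$ in $\mathbb D$. At $z=e^{-1/a+i\tau}$ we have
$$\log|\Phi(z)|=-\operatorname{Im}\psi(\tau+i/a)=-\psi'(\tau)/a+O(a^{-3}).$$
Since $L/a^3$ is constant,
$$|h(z)z^{-k}|\le C\|h\|\exp\Big(u_k-\frac La(\psi'(\tau)-\kappa)\Big).\tag{2.5}$$
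Cauchy's formula then yields, for all real $s$,
$$\Lambda_L(s)\le Ca\,e^s.\tag{2.6}$$

Next we construct test elements. For $t\in Z$ and real $G\in C_c^\infty(\mathbb R)$, consider the complex sequence $f^G_j=a^{-1}e^{-ijt-iL\psi(t)}G(j/a)$, $j\in\mathbb Z$. Convolution gives
$$(\Phi^Lf^G)_k=a^{-1}e^{-ikt}(U_{L,t}G)(u_k),\qquad U_{L,t}G:=\sum_j(\Phi^L)_je^{ijt-iL\psi(t)}G(\cdot-u_j).\tag{2.7}$$
The operator $U_{L,t}$ is the Fourier multiplier $e^{i\Theta_L}$ with
$$\Theta_L(\xi)=L\big(\psi(t+\xi/a)-\psi(t)-\kappa\xi/a\big).$$
We have $\psi'(t)=\kappa$ and $\psi''(t)=0$. Hence $\Theta_L\to\psi'''(t)\xi^3/(6\sigma^3)$ locally uniformly with all derivatives. Each derivative of $\Theta_L$ is bounded by a polynomial that does not depend on $L$. Therefore $U_{L,t}G$ converges in the Schwartz space to a real function $U_tG$. The operator $U_t$ is injective and preserves integrals. For non-degenerate $K$ it equals $U$.

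Let $G\neq0$ be supported in $(0,\infty)$ and put $H=U_tG$. Taking real parts of the coefficients in (2.7) gives $h^L\in V_L$ with
$$\sum_k\big|h^L_k-a^{-1}\cos(kt)H(u_k)\big|\to0.\tag{2.8}$$
For an almost periodic sequence, the averages over $N$ consecutive indices converge to a mean value, uniformly in the first index. Let $m_t>0$ be the mean of $|\cos kt|$. Splitting the $u$-axis into short intervals, we obtain
$$\sum_{u_k\in I}|h^L_k|\to m_t\int_I|H|\qquad\text{for every interval }I\subseteq\mathbb R.\tag{2.9}$$

**Lemma 2.3.** *If $K$ is non-degenerate and $s(L)\to s$, then $\Lambda_L(s(L))\to\lambda(s)$.*

*Proof.* Since $\Lambda_L$ is monotone and $\lambda$ is continuous, we may assume $s(L)=s$. From (2.9) we get $\liminf\Lambda_L(s)\ge\lambda(s)$. For the converse, let $h=h^L\in V_L$ be arbitrary unit vectors along a sequence $L\to\infty$.

*Compactness.* The set $Z$ is finite. Split the circle into arcs $J_t$, $t\in Z$, according to the nearest point of $Z$. On $J_t$ we have $\psi'(\tau)-\kappa\ge c(\tau-t)^2$. With $z=e^{-1/a+i\tau}$ put
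$$X_k^t=\frac{ae^{ikt}}{2\pi}\int_{J_t}h(z)z^{-k}\,d\tau,\qquad\text{so that}\qquad h_k=\frac1a\sum_{t\in Z}e^{-ikt}X_k^t.$$
By (2.5) the integrand is bounded by $Ce^{u_k}e^{-ca^2(\tau-t)^2}$. Also $|e^{it}/z-1|\le C(a^{-1}+|\tau-t|)$. Hence
$$|X_k^t|\le Ce^{u_k},\qquad|X_{k+1}^t-X_k^t|\le Ce^{u_k}/a.$$
By the Arzelà–Ascoli theorem there are a subsequence and continuous functions $H_t$ such that $X_k^t-H_t(u_k)\to0$, uniformly for bounded $u_k$. They satisfy $|H_t(u)|\le Ce^u$.

*Identification of the limit.* The mean of $e^{ik(t-t')}$ vanishes for distinct $t,t'\in Z$. Consequently
$$\sum_kh_ke^{ikt}\chi(u_k)\to\int H_t\chi\qquad(\chi\in C_c(\mathbb R)).\tag{2.10}$$
Since $h$ is a real unit vector, it follows that $\int|H_t|\le1$, that $H_{-t}=\overline{H_t}$, and that (2.10) extends to $\chi\in C_0(\mathbb R)$.

Let $G\in C_c^\infty(-\infty,0)$ be real. Then $f^G$ is supported on the negative integers. Multiplication by $\Phi^L$ is unitary on $\ell^2(\mathbb Z)$, so $h$ is orthogonal to $\Phi^Lf^G$. By (2.7) and (2.10),
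$$0=\int H_t\,UG=\int G\,(\operatorname{Ai}*H_t).$$
Thus $\operatorname{Ai}*H_t=0$ on $(-\infty,0)$. As $Z=-Z$, the functions $H^{(j)}=\sum_{t\in Z}e^{-ijt}H_t$, $j\in\mathbb Z$, are real. By Lemma 2.2 they belong to $\mathcal H$.

*Averaging.* Let $M(u)$ be the mean of the almost periodic sequence $j\mapsto|H^{(j)}(u)|$. The functions $H^{(j)}$ are locally equicontinuous and bounded by $Ce^u$. Splitting into short intervals again gives, for every $s'$,
$$\sum_{u_k<s'}|h_k|=\frac1a\sum_{u_k<s'}|H^{(k)}(u_k)|+o(1)\to\int_{-\infty}^{s'}M.$$
In particular $\int M\le1$. Apply (2.3) to $H^{(j)}$ and average over $j$, using the integrable majorant $\sum_t|H_t|$. This gives $\int_{-\infty}^sM\le\lambda(s)$, and hence $\limsup\Lambda_L(s)\le\lambda(s)$. ∎

### 2.4. Asymptotics of the source constants

We now show that $V_L$ describes, up to powers of $L$, the vectors that $A$ shrinks by the factor $\rho^L$. Write $h_+$ for the part of $h\in\ell^1(\mathbb Z)$ with indices $k\ge0$.

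**Lemma 2.4.** *There is $B>0$ such that the following holds for large $L$.*

*(a) If $h\in V_L$, then $\|h_+\|_K\le CL\rho^L\max_{\mathbb T}|h|$. Moreover, $\|h-h_+\|=o(1)\|h\|$ uniformly in $h$.*

*(b) If $h\in\ell^1$, $\|h\|=1$ and $\|Ah\|_Y\le L^{-B}\rho^L$, then $\operatorname{dist}(h,V_L)\le C/L$.*

*Proof.* (a) Let $h=\Phi^Lf$ and $\Psi=\Phi^{-1}$. Substitution in the Cauchy integral gives
$$h_+(z)=\frac1{2\pi i}\int_{|\zeta|=1}\zeta^Lf(\Psi(\zeta))\frac{\Psi'(\zeta)}{\Psi(\zeta)-z}\,d\zeta,\qquad z\in\mathbb D.\tag{2.11}$$
For $z\in K$, move the contour to $|\zeta|=\rho(1+1/L)$. The map $\Psi$ is univalent on the disc of radius $\rho/L$ about such a point $\zeta$, and it omits $z$. Koebe's one-quarter theorem therefore bounds the quotient in (2.11) by $4L/\rho$. This proves the first claim. The second is (2.6) with $s=u_0=-\kappa L/a$.

(b) Let $r=\max_K|z|$ and choose $N=O(L)$ with $r^N\le\rho^{2L}$. Applying (1.2) to $P_Nh$ gives
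$$\|h\|_K\le CN^d(\|Ah\|_Y+r^N)+r^N\le\varepsilon\rho^L,\qquad\varepsilon:=CL^{d-B}.$$
The function $F=h\Phi^{-L}$ is holomorphic in $\mathbb D\setminus K$. Its modulus is at most $1$ on $\mathbb T$ and has upper limit at most $\varepsilon$ at $K$. The three-circles theorem for $F\circ\Psi$ yields
$$|F|\le\varepsilon^{\omega},\qquad\omega:=\log|\Phi|/\log\rho.$$
On a fixed circle $|z|=r'\in(r,1)$ we have $\omega\ge c_0>0$. For $B>d$, Cauchy's estimates on this circle give $\|F-F_+\|\le C\varepsilon^{c_0}$. By the Cauchy–Schwarz inequality, $\|\Phi^L\|\le1+C\|(\Phi^L)'\|_{L^2(\mathbb T)}\le CL$. Hence $\|h-\Phi^LF_+\|\le CL\varepsilon^{c_0}$, and $B=d+2/c_0$ suffices. ∎

Fix $\mu>0$ and put $\bar\mu=\mu/(1+\mu)$. For a unit vector $h$, the numerator in (2.1) equals $(1+\mu)(\|P_nh\|-\bar\mu)$ and is at most $1$. Let $L=L(n)\to\infty$. Lemma 2.4 gives two implications, with conclusions valid for large $n$:
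$$\begin{aligned}\liminf\Lambda_L(u_n)>\bar\mu&\quad\Longrightarrow\quad\gamma_n(\mu)\ge cL^{-1}\rho^{-L},\\ \limsup\Lambda_L(u_n)<\bar\mu&\quad\Longrightarrow\quad\gamma_n(\mu)\le L^B\rho^{-L}.\end{aligned}\tag{2.12}$$
For the first, insert $h_+$ into (2.1), where $h$ nearly attains $\Lambda_L(u_n)$. For the second, part (b) shows that the numerator is negative for every unit vector with $\|Ah\|_Y\le L^{-B}\rho^L$.

For $s\in\mathbb R$ choose
$$L=L_s(n)=\big\lfloor\big(n-s\sigma(n/\kappa)^{1/3}\big)/\kappa\big\rfloor,\qquad\text{so that }u_n\to s.$$
If $K$ is non-degenerate, then $\log\rho^{-L}=gn-gwsn^{1/3}+O(1)$. By Lemma 2.3, the first implication applies for $s>s_\mu$ and the second for $s<s_\mu$. This proves (1.3).

For general $K$, (2.9) shows that the first implication applies to $L_s(n)$ if $s$ is large. By (2.6), the second applies to $L=\lceil(n+\sqrt n)/\kappa\rceil$. Thus $\log\gamma_n(\mu)=gn+o(n)$.

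### 2.5. The convergence rates

For every $\mu>0$ we now have $n_\mu\sim T/(b+g)$. So (2.2) and Lemma 2.1 prove part (i) of the theorem.

Let $K$ be non-degenerate. By (1.3), the index $n=n_\mu$ satisfies the first of the following relations with $s=s_\mu$, and solving for $n$ gives the second:
$$T=(b+g)n-gwsn^{1/3}+o(n^{1/3})\quad\Longrightarrow\quad e^{-bn}\approx F_s(\delta).\tag{2.13}$$
Hence $\varphi_\mu\approx F_{s_\mu}$ for all $\mu>0$. By Lemma 2.1,
$$c\varphi_{\mu'}\le E_{\rm or}\le E_{\rm dis}\le C\varphi_\mu\qquad(\mu<1<\mu').$$
The continuity of $s_\mu$ at $\mu=1$ gives $E_{\rm dis}\approx E_{\rm or}\approx F_{s_1}$.

It remains to bound $E_\mu$ from below. Fix $\mu<1$ and $\varepsilon>0$, and let $n=n_\mu-\lceil\varepsilon T^{1/3}\rceil$. By (1.3) and (2.13),
$$\gamma_n(\mu)\delta=\varphi_\mu(\delta)\exp\big(-(g\varepsilon+o(1))T^{1/3}\big).\tag{2.14}$$
Choose $\mu'>\mu$ so close to $\mu$ that $D=\gamma_n(\mu)/\gamma_n(\mu')\ge1$ satisfies $D^p\le\exp(g\varepsilon T^{1/3}/2)$ for small $\delta$. Take $h$ with
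$$\|P_nh\|-\mu'\|Q_nh\|\ge\tfrac12\gamma_n(\mu')\|Ah\|_Y,\qquad\|h\|=\tfrac12\gamma_n(\mu')\delta.$$
Then $\|Ah\|_Y\le\delta$ and $\|Q_nh\|\le\|h\|/(1+\mu')$. The latter gives
$$\|P_nh\|-\mu\|Q_nh\|\ge2c_1\|h\|,\qquad 2c_1:=\frac{\mu'-\mu}{1+\mu'}.$$

Let $x^\dagger$ be arbitrary, and put $y^\delta=A(x^\dagger+h)$, $\alpha=\delta^p/\varphi_\mu(\delta)$ and $\Delta=x_\alpha^\delta-x^\dagger$. Suppose that $\|\Delta\|\le c_1\|h\|$. Applying (2.1) to $h-\Delta$, and comparing the minimizer with $x^\dagger+h$, we obtain
$$c_1\|h\|\le\gamma_n(\mu)\|A(h-\Delta)\|_Y,\qquad\|A(h-\Delta)\|_Y^p\le2p\alpha\|h\|.$$
Since $\|h\|=\gamma_n(\mu)\delta/(2D)$, these inequalities give $\varphi_\mu(\delta)\le CD^{p-1}\gamma_n(\mu)\delta$. For small $\delta$ this contradicts (2.14). Therefore
$$\|\Delta\|>c_1\|h\|\ge\varphi_\mu(\delta)\exp(-2g\varepsilon T^{1/3})$$
for small $\delta$. As $\varepsilon$ was arbitrary, $E_\mu\approx\varphi_\mu$. This proves Theorem 1.3. ∎

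**Remark 2.5.** The last lower bound holds at every $x^\dagger$, for suitable noise. In particular it holds when $\|Q_nx^\dagger\|=e^{-bn}$ for all $n$. In that case $\varphi_\mu$ is exactly the function (1.1).

## 3. Other methods and individual solutions

Let $E_{\min}(\delta)$ be the infimum of the worst-case error on $\mathcal M$ over all reconstruction maps $Y\to\ell^1$. Let $\omega_b$ be the harmonic function on $\{|z|<e^b\}\setminus K$ with boundary values $1$ on $K$ and $0$ on the outer circle. Put $\theta^*=\min_{\mathbb T}\omega_b$.

Power laws governed by harmonic measure are classical in analytic continuation; see [3, 10, 11, 16]. The point of the next result is the comparison with $\theta$.

**Theorem 3.1.** *Under Assumption 1.2, $E_{\min}(\delta)=\delta^{\theta^*+o(1)}$ and $\theta\le\theta^*$. Equality holds if and only if $K$ is a disc centred at $0$.*

*Proof.* The class $\mathcal M$ is convex and symmetric. Hence $\Omega\le E_{\min}\le2\Omega$, where
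$$\Omega(\delta)=\sup\{\|h\|:h\in\mathcal M,\ \|Ah\|_Y\le\delta\}.$$
Given such an $h$, let $N=\lceil T/b\rceil$ and $f=P_Nh$. Then $\|h-f\|\le\delta$, $\|f\|_K\le CN^d\delta$, and $|f|\le N$ on $|z|=e^b$. The two-constants theorem gives $|f|\le CN^{d+1}\delta^{\theta^*}$ on $\mathbb T$. Since $\|f\|\le\sqrt N\max_{\mathbb T}|f|$, we get $\Omega(\delta)\le\delta^{\theta^*+o(1)}$.

For the converse, let $\tilde\Phi$ and $\tilde\rho$ belong to the set $e^{-b}K$. Then $\omega_b(z)=\log|\tilde\Phi(e^{-b}z)|/\log\tilde\rho$. So there is $z_0$ with $|z_0|=e^{-b}$ and $|\tilde\Phi(z_0)|=\tilde\rho^{\theta^*}$. Let $f=(\tilde\Phi^L)_+$. Moving the contour in (2.11) across the pole gives
$$f(z_0)=\tilde\Phi(z_0)^L+O(\rho_1^L),\qquad\tilde\rho<\rho_1<\tilde\rho^{\theta^*}.$$
The coefficients of $f$ are bounded by $1$, so $h(z)=(1-e^{-b})f(e^{-b}z)$ lies in $\mathcal M$. It satisfies $\|h\|\ge c\tilde\rho^{\theta^*L}$ and, by Lemma 2.4(a), $\|Ah\|_Y\le CL\tilde\rho^L$. Thus $\Omega(\delta)\ge\delta^{\theta^*+o(1)}$.

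To compare the exponents, recall that $\omega=\log|\Phi|/\log\rho$ and define
$$v=\theta+(1-\theta)\omega\ \text{ on }\mathbb D\setminus K,\qquad v=\theta\Big(1-\frac{\log|z|}b\Big)\ \text{ on }1\le|z|\le e^b.$$
This function is continuous, harmonic off $\mathbb T$, and has the same boundary values as $\omega_b$. At $e^{it}$, its outer radial derivative exceeds the inner one by
$$-\frac\theta b+\frac{(1-\theta)\psi'(t)}{\log(1/\rho)}=\frac{\psi'(t)/\kappa-1}{b+g}\ge0.$$
So $v$ is subharmonic. By the strong maximum principle, either $\theta=v<\omega_b$ on all of $\mathbb T$, or $v\equiv\omega_b$. The latter happens exactly when $\psi'$ is constant, that is, when $\Phi(z)=z$. ∎

The lower bounds are not caused by letting $x^\dagger$ vary with $\delta$. They also limit what a single variational inequality
$$\beta\|x-x^\dagger\|\le\|x\|-\|x^\dagger\|+\varphi(\|Ax-Ax^\dagger\|_Y)\qquad(x\in\ell^1)\tag{3.1}$$
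can prove.

**Proposition 3.2.** *Let Assumption 1.2 hold and let $x_k^\dagger=\varepsilon_k(1-e^{-b})e^{-bk}$ with signs $\varepsilon_k=\pm1$.*

*(a) If $t\in Z$ and $\varepsilon_k\cos kt\ge0$ for all $k$, then the oracle error at this fixed $x^\dagger$, maximized over admissible data, is $\delta^{\theta+o(1)}$.*

*(b) If $K$ is non-degenerate, then the following holds for a residual set of sign sequences. Whenever (3.1) is valid with some $\beta>0$ and a non-decreasing $\varphi$, we have $\limsup_{\delta\to0}\varphi(\delta)/E_{\rm dis}(\delta)=\infty$.*

*Proof.* For a unit vector $h^{(n)}\in\ell^1$ put $h=-(1-e^{-b})e^{-bn}h^{(n)}$. Then $|h_k|\le|x_k^\dagger|$ for $k<n$, and therefore
$$\|x^\dagger\|-\|x^\dagger+h\|\ge\|h\|\Big(\sum_{k<n}\varepsilon_kh_k^{(n)}-\|Q_nh^{(n)}\|\Big).\tag{3.2}$$

(a) Take $G\ge0$ in (2.8). Then $\int H>0$, so $\int_{-\infty}^sH>\int_s^\infty|H|$ for some $s$. Let $h^{(n)}=h^L_+/\|h^L_+\|$ with $L=L_s(n)$. Averaging as in (2.9) shows that the bracket in (3.2) has a positive limit. By Lemma 2.4(a), $\|Ah\|_Y\le e^{-(b+g)n+o(n)}$. Hence for each small $\delta$ there is $n\sim T/(b+g)$ for which $y^\delta=A(x^\dagger+h)$ is admissible. Every minimizer has norm at most $\|x^\dagger+h\|$, so its error is at least $ce^{-bn}$. The matching upper bound is Theorem 1.3(i).

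(b) Let $s$ be rational and $L=L_s(n)$. Lemmas 2.3 and 2.4(a), together with (2.6), provide unit vectors with
$$\|P_nh^{(n)}\|\to\lambda(s),\qquad\|P_{\lfloor n/2\rfloor}h^{(n)}\|\to0,\qquad\|Ah^{(n)}\|_Y\le CL\rho^L.$$
Consider the sign sequences that, for infinitely many $n$, satisfy $\varepsilon_kh_k^{(n)}\ge0$ for all $\lfloor n/2\rfloor\le k<n$. They form a dense $G_\delta$-set in the product topology. Intersect these sets over all rational $s$.

Given $\beta$, choose a rational $s<s_1$ with $\beta+2\lambda(s)-1>0$. Along the corresponding indices $n$, the bracket in (3.2) tends to $2\lambda(s)-1$. With $\delta_n=CL\rho^Le^{-bn}$, inequality (3.1) therefore gives $\varphi(\delta_n)\ge ce^{-bn}$. By (2.13), $e^{-bn}\approx F_s(\delta_n)$, whereas $E_{\rm dis}\approx F_{s_1}$. ∎

## 4. Case study: discs and intervals

Let $0<r,\rho<1$, let $\Phi(z)=(z+r)/(1+rz)$, and let $K=\{|\Phi|\le\rho\}$. This is an off-centre disc, and
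$$\kappa=\frac{1-r}{1+r},\qquad\psi'(t)=\frac{\kappa}{1-(1-\kappa^2)\sin^2(t/2)}.$$
Hence $K$ is non-degenerate, with $Z=\{0\}$ and $w^3=(1-\kappa^2)/4$. By Proposition 3.2(a), the exponent $\theta$ is exact already for the single function $(e^b-1)/(e^b-z)$.

**Corollary 4.1.** *Every pair of exponents $0<\theta<\theta^*<1$ occurs for some $b>0$ and some disc $K$, with $Y=L^2(\partial K)$.*

*Proof.* Fix $\theta$, and take $\rho=1/e$ and $b=\theta/((1-\theta)\kappa)$. Then $b/(b+g)=\theta$ for all $r\in[0,1)$. The number $\theta^*$ depends continuously on $r$, because $\omega_b$ is given by a Möbius map. At $r=0$ it equals $\theta$.

Let $z_K$ be the centre of $K$. Its radius is $R_K=\rho(1-r^2)/(1-r^2\rho^2)\in[\kappa/e,1)$. For $r$ near $1$, the maximum principle gives
$$1-\omega_b(z)\le\frac{\log(|z-z_K|/R_K)}{\log((e^b-1)/R_K)}.$$
Thus $1-\theta^*\le\log(2e/\kappa)/\log(e^b-1)$, which tends to $0$ as $r\to1$. The intermediate value theorem completes the proof. ∎

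For extrapolation from the interval $K=[-r,r]$, the Schwarz–Christoffel formula shows that $\Phi'/\Phi$ is a constant multiple of $((z^2-r^2)(1-r^2z^2))^{-1/2}$. So $\psi'(t)=\kappa(1+r^2)/|e^{2it}-r^2|$. This set is also non-degenerate, with
$$Z=\Big\{\pm\frac\pi2\Big\},\qquad w^3=\frac{2r^2}{(1+r^2)^2},\qquad g=(1+r^2)\int_r^1\frac{dx}{\sqrt{(x^2-r^2)(1-r^2x^2)}}.$$

## 5. Conclusion

For analytic continuation under Assumption 1.2, the bound (1.1) with the least source constants has the exact Hölder exponent of ℓ¹-regularization on $\mathcal M$. This exponent can be arbitrarily close to $0$ while the minimax exponent is arbitrarily close to $1$.

For non-degenerate $K$, every fixed $\mu$ can be improved by a factor $\exp(cT^{1/3})$. The discrepancy principle realizes the whole improvement available to any parameter choice, up to a factor $\exp(o(T^{1/3}))$. In this sense the conjecture of [9, Remark 2.1] holds for these operators. We have not determined the second term for degenerate $K$, and we have no closed form for the universal constant $s_1$.
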